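# A short proof that block descent converges for the Huber group LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Liu, Wu and Zhang minimize the Huber group LASSO objective by cyclic block descent. Their main theorem says that the whole sequence of iterates converges to a minimizer. Minimizers need not be unique, and in that case the published argument does not establish convergence. The known ways to complete it use either the Kurdyka–Łojasiewicz theorem or an error bound for the set of minimizers.

**Results:** We give a self-contained proof that uses neither. Each residual and each parameter block is a nonnegative multiple of the subgradient of its own term in the objective, and either the multiplier or the length of that subgradient has a fixed value. This observation and the Bolzano–Weierstrass theorem bound the objective gap, on any sublevel set, by a constant times the squared norm of a subgradient.

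**Conclusions:** For a nonzero design matrix, positive weights, a positive Huber threshold and a nonnegative penalty parameter, the iterates converge to a minimizer from every starting point. The rate is geometric, with a ratio that the proof does not compute. No rank or uniqueness assumption is needed.

## Background

The Huber group LASSO was introduced by Liu et al. [1] to recover a gene regulatory network from several time-course datasets containing outliers. It combines the Huber loss with the group penalty of Yuan and Lin [2]. The algorithm in [1] visits the parameter blocks in turn and minimizes an auxiliary function over each. Theorem 3 of that paper asserts that the iterates converge to a minimizer.

The difficulty is that the minimizers may form a continuum. The proof in [1] shows that the squared step lengths are summable and that limit points are optimal, and then infers that the sequence converges. This last inference needs a further argument, because such a sequence can drift along the set of minimizers forever. Luo and Tseng [3] and Khare and Rajaratnam [4] overcame the same obstacle for exact coordinate minimization by long arguments.

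Two general methods supply the missing step. Attouch et al. [5], Xu and Yin [6] and Bolte et al. [7] derive convergence of descent methods from the Kurdyka–Łojasiewicz inequality. That inequality holds here because the objective is semialgebraic [8]. The resulting proof is quick to cite, but its main step is a theorem of real algebraic geometry.

The second method, which is the closest to ours, estimates the distance to the set of minimizers. Tseng [9] proved such an error bound for the group penalty, and Zhou and So [10] simplified his proof. Both assume a loss that is strongly convex on compact sets, which the Huber loss is not. Drusvyatskiy and Lewis [11, Section 4] allow the Huber loss. In their approach one describes the minimizers through the dual solution, proves a growth estimate for the loss and another for the penalty, and joins the two by a regularity result such as Hoffman's bound [12]. Quadratic growth then gives a Łojasiewicz inequality and a linear rate, as in Bolte et al. [13].

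This note proves the required inequality directly, without studying the set of minimizers. The contribution is that proof (Lemma 2), which we have not found in the literature. The inequality itself and the linear rate can also be obtained by the second method.

Several ingredients are borrowed. Lemma 1 consists of the usual descent and subgradient estimates of [5-7], and a form of the descent estimate is already in [1]. The passage to a geometric rate goes back to Polyak [14]; see also [15]. Our multipliers are the reciprocals of the familiar weights of iteratively reweighted least squares [16,17]. Contradiction through a normalized limit direction is a standard device in proofs of error bounds, including [9]. Here it is applied to subgradients instead of parameters.

The Model section fixes the problem. The Results section states the theorem and compares the proofs, and the Conclusions section notes what remains open. The complete proof is in the Method section.

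## Model

In [1], the expression levels of $p$ genes follow a linear autoregressive model in each of $m$ datasets. Fitting the model splits into one regression per target gene, with responses $y_j\in\mathbb R$ and predictors $\mathbf x_j\in\mathbb R^{mp}$ for $j=1,\dots,n$. The $\mathbf x_j$ are the columns of the design matrix $\mathbf X$. The parameter is $\mathbf b=(\mathbf b_1,\dots,\mathbf b_p)$, where $\mathbf b_\ell\in\mathbb R^m$ lists the effects of gene $\ell$ on the target. The objective is

$$
J(\mathbf b)=f(\mathbf b)+\lambda\sum_{\ell=1}^p\|\mathbf b_\ell\|,
\qquad
f(\mathbf b)=\sum_{j=1}^n\omega_jH_\delta(\mathbf x_j^T\mathbf b-y_j),
\tag{1}
$$

where all norms are Euclidean and

$$
H_\delta(\theta)=\begin{cases}\theta^2,&|\theta|\le\delta,\\ 2\delta|\theta|-\delta^2,&|\theta|>\delta.\end{cases}
$$

Throughout, $\delta>0$, $\omega_j>0$ and $\lambda\ge0$. We write $J_*=\inf J\ge0$.

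## Results

### Convergence of the iterates

Theorem 3 below shows that, if $\mathbf X\ne\mathbf 0$, the algorithm of [1] converges geometrically to a minimizer of (1) from any starting point. This contains Theorem 3 of [1]. The compactness hypothesis there is automatic for fixed data, and the hypothesis that no column of $\mathbf X$ vanishes implies $\mathbf X\neq\mathbf 0$.

### Example with two identical predictors

Take $n=m=1$, $p=2$, $\mathbf x_1=(1,1)^T$ and $y_1=\omega_1=\delta=\lambda=1$. Then $J_*=3/4$, attained on the segment $b_1+b_2=1/2$, $b_1,b_2\ge0$. Thus "the minimum point" in [1] has to be read as "a minimum point".

The same example shows why descent estimates are not enough. Consider the artificial sequence

$$
\mathbf c^{(k)}=\left(a_k+k^{-1/2},\ \tfrac12-a_k\right),\qquad a_k=\tfrac14(1+\sin\log k).
$$

It has $J(\mathbf c^{(k)})=J_*+1/k$, and its squared steps are at most $(1/8+o(1))k^{-2}$. For large $k$ it therefore satisfies the final inequality of the proof in [1], which here reads

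$$
J(\mathbf c^{(k)})-J(\mathbf c^{(k+1)})\ge4\|\mathbf c^{(k+1)}-\mathbf c^{(k)}\|^2 .
$$

The sequence is bounded and all its limit points are minimizers, yet it diverges.

### Comparison of the proofs

All the proofs begin with descent estimates like those of Lemma 1. Table 1 lists what each needs afterwards.

**Table 1. Ingredients beyond the descent estimates.**

| Proof | Further ingredients | What is obtained |
|---|---|---|
| Liu et al. [1] | Limits of directional derivatives | Optimality of limit points |
| Semialgebraic [5-8] | Nonsmooth Łojasiewicz theorem; finite-length argument | Convergence |
| Error bound [9-13] | Description of all minimizers; growth of the loss; growth of the penalty; Hoffman's bound | Geometric convergence |
| This note | One factorization; Bolzano–Weierstrass | Geometric convergence |

## Conclusions

Convergence of the whole sequence has an elementary proof, in which the Huber loss and the group penalty are handled by one calculation. Residuals at the Huber threshold and blocks that enter or leave the support need no separate analysis. The constant in Lemma 2 comes from compactness, so an explicit rate would require more work.

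## Method

### Huber group LASSO

We first record some basic properties of (1). The derivative

$$
H_\delta'(\theta)=\frac{2\theta}{\max(1,|\theta|/\delta)}
\tag{2}
$$

is nondecreasing and $2$-Lipschitz. Let $\gamma$ be the largest eigenvalue of $\sum_j\omega_j\mathbf x_j\mathbf x_j^T$. We assume $\mathbf X\neq\mathbf 0$, so $\gamma>0$. For any $\mathbf b,\mathbf b'$ there are $\alpha_j\in[0,2]$ with

$$
\nabla f(\mathbf b')-\nabla f(\mathbf b)=\sum_j\alpha_j\omega_j\mathbf x_j\mathbf x_j^T(\mathbf b'-\mathbf b).
$$

Hence $\nabla f$ is $2\gamma$-Lipschitz, and integration along a segment gives

$$
f(\mathbf b')\le f(\mathbf b)+\langle\nabla f(\mathbf b),\mathbf b'-\mathbf b\rangle+\gamma\|\mathbf b'-\mathbf b\|^2.
\tag{3}
$$

The function $J$ is convex. Its subdifferential $\partial J(\mathbf b)$ consists of the vectors $\mathbf v=\nabla f(\mathbf b)+\mathbf s$ such that

$$
\mathbf s_\ell=\lambda\mathbf b_\ell/\|\mathbf b_\ell\|\ \text{ if }\mathbf b_\ell\ne\mathbf 0,
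\qquad
\|\mathbf s_\ell\|\le\lambda\ \text{ if }\mathbf b_\ell=\mathbf 0.
\tag{4}
$$

Each such vector satisfies

$$
J(\mathbf b)-J(\mathbf b')\le\langle\mathbf v,\mathbf b-\mathbf b'\rangle\quad\text{for all }\mathbf b'.
\tag{5}
$$

### Optimization algorithm

The auxiliary function of [1] is

$$
Q(\mathbf b'\mid\mathbf b)=f(\mathbf b)+\langle\nabla f(\mathbf b),\mathbf b'-\mathbf b\rangle+2\gamma\|\mathbf b'-\mathbf b\|^2+\lambda\sum_{\ell=1}^p\|\mathbf b'_\ell\|.
$$

Starting from any $\mathbf b^{(0)}$, sweep $k=0,1,\dots$ runs as follows.

1. Put $\mathbf b^{(k)}(0)=\mathbf b^{(k)}$.
2. For $\ell=1,\dots,p$, obtain $\mathbf b^{(k)}(\ell)$ from $\mathbf b^{(k)}(\ell-1)$ by minimizing $Q(\,\cdot\mid\mathbf b^{(k)}(\ell-1))$ over block $\ell$ alone.
3. Put $\mathbf b^{(k+1)}=\mathbf b^{(k)}(p)$.

Each minimization has a unique solution because $\gamma>0$. This is update (13) of [1].

### Convergence analysis

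We take $\lambda>0$ here and treat $\lambda=0$ at the end. Write $\Delta^{(k)}=\mathbf b^{(k+1)}-\mathbf b^{(k)}$. The first lemma contains all that we need about the algorithm.

**Lemma 1.** *For every $k\ge0$ there is $\mathbf v\in\partial J(\mathbf b^{(k+1)})$ such that*

$$
\frac{\|\mathbf v\|^2}{36p\gamma}\le\gamma\|\Delta^{(k)}\|^2\le J(\mathbf b^{(k)})-J(\mathbf b^{(k+1)}).
$$

*Proof.* Let $\mathbf b=\mathbf b^{(k)}(\ell-1)$ and $\mathbf b'=\mathbf b^{(k)}(\ell)$. By (3) and the choice of $\mathbf b'$,

$$
J(\mathbf b')+\gamma\|\Delta^{(k)}_\ell\|^2\le Q(\mathbf b'\mid\mathbf b)\le Q(\mathbf b\mid\mathbf b)=J(\mathbf b).
$$

Summing over $\ell$ gives the right-hand inequality.

Optimality of the block update says that $\mathbf s_\ell=-\nabla_\ell f(\mathbf b)-4\gamma\Delta_\ell^{(k)}$ satisfies (4) at $\mathbf b_\ell^{(k+1)}$. So $\mathbf v=\nabla f(\mathbf b^{(k+1)})+\mathbf s$ lies in $\partial J(\mathbf b^{(k+1)})$, and

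$$
\|\mathbf v_\ell\|\le2\gamma\|\mathbf b^{(k+1)}-\mathbf b\|+4\gamma\|\Delta^{(k)}_\ell\|\le6\gamma\|\Delta^{(k)}\|.
$$

Squaring and summing gives the left-hand inequality. ∎

The second lemma is the main step. It concerns only the objective.

**Lemma 2.** *For every $R$ there is $C>0$ such that*

$$
J(\mathbf b)-J_*\le C\|\mathbf v\|^2\qquad\text{whenever }J(\mathbf b)\le R\text{ and }\mathbf v\in\partial J(\mathbf b).
$$

*Proof.* Given $\mathbf v=\nabla f(\mathbf b)+\mathbf s\in\partial J(\mathbf b)$, assign to each of the $n+p$ terms of $J$ its argument $z_i$, its subgradient $u_i$ and a multiplier $\tau_i\ge0$:

| Term | $z_i$ | $u_i$ | $\tau_i$ | Alternative |
|---|---|---|---|---|
| $i\le n$ | $\mathbf x_i^T\mathbf b-y_i$ | $\omega_iH'_\delta(z_i)$ | $\max(1,\lvert z_i\rvert/\delta)/(2\omega_i)$ | $\tau_i=1/(2\omega_i)$ or $\lvert u_i\rvert=2\delta\omega_i$ |
| $i=n+\ell$ | $\mathbf b_\ell$ | $\mathbf s_\ell$ | $\lVert\mathbf b_\ell\rVert/\lambda$ | $\tau_i=0$ or $\lVert u_i\rVert=\lambda$ |

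The alternatives in the last column follow from (2) and (4). Define the linear map $\mathbf K\mathbf b=(\mathbf X^T\mathbf b,\mathbf b)$. Then

$$
z_i=\tau_iu_i,\qquad \mathbf z=\mathbf K\mathbf b-(\mathbf y,\mathbf 0),\qquad \mathbf v=\mathbf K^T\mathbf u.
\tag{6}
$$

Suppose the lemma fails. Then for $t=1,2,\dots$ there are $\mathbf b^t$ and $\mathbf v^t\in\partial J(\mathbf b^t)$ with

$$
t\|\mathbf v^t\|^2<J(\mathbf b^t)-J_*\le R-J_*.
$$

In particular $\mathbf v^t\to\mathbf 0$. Since $\lambda>0$, the $\mathbf b^t$ are bounded, and so are the associated $\mathbf z^t,\mathbf u^t,\boldsymbol\tau^t$. Pass to a subsequence on which they converge to $\mathbf b^*,\mathbf z^*,\mathbf u^*,\boldsymbol\tau^*$ and on which each index $i$ always takes the same side of its alternative. Thus, for each $i$,

$$
\tau_i^t=\tau_i^*\ \text{ for all }t,
\qquad\text{or}\qquad
\|u_i^t\|=\|u_i^*\|\ \text{ for all }t.
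\tag{7}
$$

Taking limits in (5) gives $J(\mathbf b^*)=J_*$. The relations (6) also pass to the limit, with $\mathbf K^T\mathbf u^*=\mathbf 0$.

Put $\mathbf d^t=\mathbf u^t-\mathbf u^*$, so that $\mathbf v^t=\mathbf K^T\mathbf d^t$. Since $z_i=\tau_iu_i$,

$$
\langle d_i^t,z_i^t-z_i^*\rangle
=\frac{\tau_i^t+\tau_i^*}{2}\|d_i^t\|^2+\frac{\tau_i^t-\tau_i^*}{2}\left(\|u_i^t\|^2-\|u_i^*\|^2\right),
$$

and the last term vanishes by (7). Hence (5) and (6) give

$$
t\|\mathbf K^T\mathbf d^t\|^2<J(\mathbf b^t)-J(\mathbf b^*)
\le\langle\mathbf K^T\mathbf d^t,\mathbf b^t-\mathbf b^*\rangle
=\langle\mathbf d^t,\mathbf z^t-\mathbf z^*\rangle\le M\|\mathbf d^t\|^2,
$$

where $M$ bounds all the $\tau_i^t$. So $\mathbf d^t\ne\mathbf 0$, and along a further subsequence $\mathbf d^t/\|\mathbf d^t\|$ converges to a unit vector $\mathbf e$ with $\mathbf K^T\mathbf e=\mathbf 0$.

In the second case of (7) we have $\langle d_i^t,u_i^t+u_i^*\rangle=0$. Dividing by $\|\mathbf d^t\|$ and taking the limit gives $\langle e_i,u_i^*\rangle=0$. In both cases, therefore, $e_i$ is orthogonal to the last term of

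$$
z_i^t-z_i^*=\tau_i^td_i^t+(\tau_i^t-\tau_i^*)u_i^*.
$$

It follows that

$$
0=\langle\mathbf K^T\mathbf e,\mathbf b^t-\mathbf b^*\rangle
=\langle\mathbf e,\mathbf z^t-\mathbf z^*\rangle
=\sum_{i=1}^{n+p}\tau_i^t\langle e_i,d_i^t\rangle.
$$

Divide by $\|\mathbf d^t\|$ and let $t\to\infty$ to obtain $\sum_i\tau_i^*\|e_i\|^2=0$. All the $\tau_i^*$ are nonnegative, and $\tau_i^*\ge1/(2\omega_i)$ for $i\le n$. So $e_1=\dots=e_n=0$. But then $(e_{n+1},\dots,e_{n+p})=\mathbf K^T\mathbf e=\mathbf 0$, which contradicts $\|\mathbf e\|=1$. ∎

The two lemmas now give the theorem.

**Theorem 3.** *Let $\mathbf X\ne\mathbf 0$, $\delta>0$, $\lambda\ge0$ and $\omega_j>0$ for all $j$. For every $\mathbf b^{(0)}$, the sequence $\{\mathbf b^{(k)}\}$ converges to a minimizer $\mathbf b^\infty$ of $J$. Moreover, $\|\mathbf b^{(k)}-\mathbf b^\infty\|=O(\rho^k)$ for some $\rho\in(0,1)$ depending on the problem and on $J(\mathbf b^{(0)})$.*

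*Proof.* Let $g_k=J(\mathbf b^{(k)})-J_*$. By Lemma 1 these gaps do not increase, so Lemma 2 applies to every iterate with $R=J(\mathbf b^{(0)})$. With $\kappa=36p\gamma C$, the two lemmas give

$$
g_{k+1}\le\kappa(g_k-g_{k+1}).
$$

Thus $g_k\le\rho^{2k}g_0$, where $\rho=\sqrt{\kappa/(1+\kappa)}$. By Lemma 1 again,

$$
\|\Delta^{(k)}\|\le\sqrt{g_k/\gamma}\le\rho^k\sqrt{g_0/\gamma}.
$$

The step lengths are summable, so the iterates have a limit $\mathbf b^\infty$, and

$$
\|\mathbf b^{(k)}-\mathbf b^\infty\|\le\frac{\rho^k}{1-\rho}\sqrt{g_0/\gamma}.
$$

Since $g_k\to0$ and $J$ is continuous, $J(\mathbf b^\infty)=J_*$. ∎

### The unpenalized case

When $\lambda=0$, the proofs of Lemma 1 and Theorem 3 are unchanged. In Lemma 2, omit the $p$ penalty terms and take $\mathbf K=\mathbf X^T$. To obtain boundedness, replace each $\mathbf b^t$ by its orthogonal projection onto the span of the $\mathbf x_j$, which changes neither $J(\mathbf b^t)$ nor $\mathbf v^t$. The projections are bounded because $J(\mathbf b^t)\le R$ bounds the residuals and $\mathbf X^T$ is injective on that span. The proof then runs as before, and $e_1=\dots=e_n=0$ is already the contradiction.
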